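# Perfect Secrecy of Compressed Sensing with Finite Precision and Finite Keys

Claude

*Autonomous unpublished manuscript*

***Abstract*—Measurements taken with a secret Gaussian matrix reveal only the energy of the signal. For finite-precision matrices, the known results bound an additional leakage but do not remove it. In this paper, exact secrecy is obtained with a finite key. For integer signals of length $n$ and norm at most $R$, and for any number $t$ of uses, we construct a nearly Gaussian integer sensing matrix, determined by finitely many fair bits, whose measurements reveal only the Gram matrix of the signals and their row lattice. For $t=1$, these are the energy and the greatest common divisor of the samples. Neither invariant can be hidden by a finite-key isotropic matrix whose rows generate the integer lattice. For $t=1$, entries of $O(\log nR)$ bits suffice, while $\log_2R-O(1)$ bits are necessary. We also characterize the finite sets of real signals that a finite-key linear map can make indistinguishable. As a consequence, every finite spherical set with rational squared distances embeds in a finite transitive set. No efficient key generation is claimed, and no word length bound is given for $t\geq2$.**

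***Index Terms*—Compressed sensing, confidentiality, finite precision, lattices, perfect secrecy, transitive sets.**

## I. Introduction

Compressed sensing (CS) acquires a sparse signal through a few random linear measurements. If the sensing matrix is secret, the same measurements act as a ciphertext. Bianchi, Bioglio and Magli [1] proved that an i.i.d. Gaussian matrix, used once, discloses the energy of the signal and nothing else. Signals of equal energy then enjoy perfect secrecy in the sense of Shannon [2].

This result needs real-valued entries, and hence an infinite key. The effects of quantization and of reusing the matrix were left open in [1]. Testa, Bianchi and Magli [3] later bounded the distinguishability of finite-precision measurements by a quantity that decays exponentially with the precision. Whether a finite system can be exactly secret remained unclear. The obvious candidates are not: as we will see, bounded independent entries fail at every precision.

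In this paper, we show that exact secrecy is possible once the entries in a row are allowed to be very slightly dependent. We also determine what a finite-key linear cipher has to reveal. Any such cipher leaks the second moments of its output and the additive group generated by its possible outputs. Our main result is that nothing else needs to leak, however many times the matrix is used.

For a single use, the construction is quantitative. The word length is logarithmic, and for sparse signals the key can be reduced to the order of the ciphertext length. For real signals, the main result yields a necessary and sufficient condition for finite-key perfect secrecy. The same condition characterizes the subtransitive sets of Euclidean Ramsey theory.

The difficulty lies in the boundary of the support. A wide discrete Gaussian is almost secret, but its truncations are not secret at all in their extreme values, and there is no mass there to redistribute. We therefore only add mass, working from the outside in. The remaining error ends up in a fixed finite region, where it can be absorbed.

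Section II gives the background. Sections III and IV treat integer and real signals, respectively. Recovery, key length and implementation are discussed in Section V, and Section VI concludes. The longer proofs are in the Appendix.

## II. Background

### A. Notations

The Euclidean norm is $|x|$. A sublattice $L\subset\mathbb Z^n$ is *primitive* if $L=\mathbb RL\cap\mathbb Z^n$, and a vector is primitive if its entries have greatest common divisor (gcd) one. We write $\operatorname{rk}L$ for the rank, $\det L$ for the covolume and $\Pi_L$ for the orthogonal projection onto $\mathbb RL$. For primitive $L$, the dual lattice is $L^*=\Pi_L\mathbb Z^n$. An *isometry* between lattices is a group isomorphism that preserves inner products.

The *discrete Gaussian* of width $s$ is the law on $\mathbb Z^n$ proportional to $\exp(-\pi|a|^2/s^2)$. Its entries are i.i.d.

### B. Compressed Sensing

The measurements of $x\in\mathbb R^n$ are $y=Ax$, where $A$ is $m\times n$. Suppose that the entries of $A$ are i.i.d., centered and sub-Gaussian, and that $m\geq Ck\log(en/k)$. Then, with probability at least $1-2e^{-cm}$, a multiple of $A$ has the restricted isometry property in any fixed orthonormal basis [4]. On this event, $\ell_1$ minimization recovers all signals that are $k$-sparse in that basis [5]. The constants depend only on the ratio of the sub-Gaussian norm to the standard deviation.

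### C. Security Definitions and Attack Model

A random matrix $A$ has a *finite key* if it is a function of a uniform element of a finite set. It is *isotropic* if $E[A^TA]$ is a positive multiple of the identity.

The same matrix is used for $t$ signals, which form the columns of $X$. The adversary has unlimited computing power, knows the law of $A$ and observes $AX$ exactly. A set of plaintexts is *perfectly hidden* if $AX$ has the same law for all of its members.

For $X\in\mathbb Z^{n\times t}$, the *Gram matrix* is $X^TX$ and the *row lattice* is $X^T\mathbb Z^n\subset\mathbb Z^t$. For $t=1$, they are equivalent to the energy and the gcd.

### D. Related Works

Rachlin and Baron [6] observed that CS cannot hide all signals perfectly. Bernoulli and asymptotically Gaussian matrices were studied in [7], [8], with asymptotic or approximate guarantees. The closest work is [3], which treats finite precision and proves a small, nonzero bound.

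Several tools below come from elsewhere. The near-uniformity of Gaussian sums over lattice cosets is standard in lattice cryptography [9]. Compactly supported characteristic functions were used by Vatedka, Kashyap and Thangaraj [10] to obtain perfect secrecy with integer variables of unbounded range. Signed measures with vanishing projections, built from products of binomials, are the switching components of discrete tomography [11]. Reweighting an approximate ensemble into an exact one was done for unitary designs in [12], where the number of constraints is fixed in advance. Here it grows with the support.

Subtransitive sets were introduced by Leader, Russell and Walters [13], who also gave cyclic quadrilaterals with a transcendental parameter that are not subtransitive [14]. The use of rearrangements of one vector in this area goes back to Frankl and Rödl [15]. A preprint [16], which we quote from memory and do not use, characterizes Euclidean Ramsey sets by a condition in the tensor square of the coordinate field. The condition in Corollary 2 is of a related form.

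## III. Confidentiality of Finite-Precision Measurements

The following is the main result of the paper.

**Proposition 1.** *Fix $n,t,R\geq1$ and $\epsilon>0$. For every sufficiently large $s$, there is a random vector $a\in\mathbb Z^n$ with the following properties.*

1. *It is a function of finitely many fair bits.*
2. *Its law is invariant under signed permutations, and is within total variation distance $\epsilon$ of the discrete Gaussian of width $s$.*
3. *Let $A$ have $m\geq1$ independent rows distributed as $a$. Let $X,X'\in\mathbb Z^{n\times t}$ have columns of norm at most $R$. Then $AX$ and $AX'$ have the same law if and only if*
$$X^TX=X'^TX'\quad\text{and}\quad X^T\mathbb Z^n=X'^T\mathbb Z^n. \tag{1}$$

*Proof.* See the Appendix. □

The leakage in (1) is not an artifact of the construction. For any isotropic matrix, $E[(AX)^TAX]$ is a fixed multiple of $X^TX$. If the possible rows of $A$ generate $\mathbb Z^n$, then the possible rows of $AX$ generate $X^T\mathbb Z^n$. Hence the Gram matrix and the row lattice are exactly what has to be revealed.

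The guarantee also covers adaptively chosen plaintexts. The key enters the probability of a transcript $(X,Y)$ only through $\Pr\{AX=Y\}$, which depends only on $Y$ and the two invariants.

For a single use, the gcd can be removed by one constant pilot sample.

**Corollary 1.** *For all $n$, $m$ and $R$, there is a finite-key isotropic integer matrix $A$ of size $m\times(n+1)$ such that the law of $A\binom x1$ depends only on $|x|$, for all $x\in\mathbb Z^n$ with $|x|\le R$.*

*Proof.* The vector $\binom x1$ is primitive and has norm at most $R+1$. Apply Proposition 1. □

Thus the constant-energy perfect secrecy of [1] holds exactly in a finite system. The next result bounds the required precision.

**Proposition 2.** *There is an absolute constant $C$ such that, for $t=1$ and $n,R\geq2$, the conclusions of Proposition 1 hold with $\epsilon=2^{-nR}$, some $s\le(nR)^C$, and $|a|\le(nR)^C$ for every key.*

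*Proof.* See the Appendix. □

Both the dependence between entries and the logarithmic word length are needed.

**Proposition 3.** *Let $a$ be a bounded random vector, not identically zero. Suppose that the law of $a^Tx$ depends only on $|x|$ for primitive $x\in\mathbb Z^n$ with $|x|\le R$. Let $H$ be the essential supremum of $\max_i|a_i|$.*

1. *If $n\geq5$ and $R\geq3$, the entries of $a$ are not independent.*
2. *If $n\geq2$ and $a$ is integer valued, then $H>R/14-1$.*

*Proof.* See the Appendix. □

Part 1 rules out Bernoulli matrices and all bounded quantizations of i.i.d. Gaussian matrices. Part 2 shows that the word length in Proposition 2 has the optimal order whenever $n$ is at most polynomial in $R$.

## IV. Real-Valued Signals

For real signals, equal energy is no longer sufficient. Let $\alpha=\sqrt2-1$, and consider the unit vectors $x_1=(1,0)$ and $x_{2,3}=(\alpha,\pm\sqrt{1-\alpha^2})$. They satisfy $x_2+x_3=2\alpha x_1$.

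Suppose that a finite-key matrix hides them perfectly. Let $\tau$ be an automorphism of $\mathbb C$ with $\tau(\sqrt2)=-\sqrt2$. The largest possible modulus $M$ of an entry of $\tau(Ax_i)$ is the same for all $i$. The linear relation gives $2(1+\sqrt2)M\le2M$, so $A=0$.

Obstructions of this kind are captured by taking second moments in the tensor product over $\mathbb Q$.

**Proposition 4.** *Let $\mathcal S$ be a finite set of real $n\times t$ matrices, let $Q$ be positive definite, and let $m\geq1$. The following are equivalent.*

1. *Some finite-key real $m\times n$ matrix $A$, with $E[A^TA]$ a positive multiple of $Q$, hides $\mathcal S$ perfectly.*
2. *There are $a_1,\dots,a_N\in\mathbb R^n$, with $\sum_ja_ja_j^T$ a positive multiple of $Q$, such that the group and the tensor*
$$\sum_j\mathbb Z\,X^Ta_j\subset\mathbb R^t,\qquad\sum_j(X^Ta_j)\otimes(X^Ta_j)\in\mathbb R^t\otimes_{\mathbb Q}\mathbb R^t \tag{2}$$
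*are both independent of $X\in\mathcal S$.*

*Proof.* Given 1), list the rows of all the equally likely values of $A$, with multiplicity. The multiset $\{X^Ta_j\}$ does not depend on $X$, so 2) holds.

Given 2), let $g_1,\dots,g_d$ be a basis of the common group. We may assume $d\geq1$, since otherwise every $X$ is zero. Write $X^Ta_j=\sum_i[Y_X]_{ji}g_i$ with $Y_X\in\mathbb Z^{N\times d}$. Every $Y_X$ has row lattice $\mathbb Z^d$. The tensors $g_i\otimes g_{i'}$ are linearly independent over $\mathbb Q$, so all $Y_X$ have the same Gram matrix.

By Proposition 1, there is a finite-key $b\in\mathbb Z^N$, with scalar covariance, such that the law of $Y_X^Tb$ does not depend on $X$. Take the rows of $A$ to be independent copies of $\sum_jb_ja_j$. □

In other words, secrecy of the second moments and of the output group can always be upgraded to perfect secrecy.

This has a geometric meaning. A finite Euclidean set is *transitive* if its symmetry group acts transitively on it. It is *subtransitive* if it is congruent to a subset of a finite transitive set, in any dimension.

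**Corollary 2.** *A finite set $S\subset\mathbb R^n$ is subtransitive if and only if there are real affine functions $f_1,\dots,f_N$ such that*

1. *$\sum_j(f_j(x)-f_j(x'))^2=|x-x'|^2$ for all $x,x'\in S$;*
2. *the tensor $\sum_jf_j(x)\otimes f_j(x)\in\mathbb R\otimes_{\mathbb Q}\mathbb R$ is independent of $x\in S$.*

*In particular, a finite subset of a sphere is subtransitive if its squared distances are rational, or if its coordinates lie in a totally real number field.*

*Proof.* See the Appendix. □

## V. Discussion

### A. Confidentiality vs. Signal Recovery

The matrix of Proposition 1 is within total variation distance $m\epsilon$ of a matrix with i.i.d. discrete Gaussian entries. For $s\geq1$, those entries are uniformly sub-Gaussian relative to their standard deviation. The recovery guarantee of Section II-B therefore holds with $m=O(k\log(en/k))$ and failure probability at most $2e^{-cm}+m\epsilon$. Exact secrecy does not change the order of the number of measurements.

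### B. Key Length

A concern raised in [1] is that a one-time sensing matrix consumes much more key than a stream cipher. If the key may be nonuniform, this overhead is not inherent.

**Proposition 5.** *Let $n,R\geq2$, and let $\Sigma\subset\mathbb Z^n$ be a nonempty set of signals of norm at most $R$. Let $A$ be the matrix of Proposition 2, and let $\mathcal G$ be any set of matrices. There is a random matrix $A'$, taking values in the support of $A$, such that:*

1. *$A'x$ and $Ax$ have the same law for every $x\in\Sigma$;*
2. *$\Pr\{A'\in\mathcal G\}=\Pr\{A\in\mathcal G\}$;*
3. *$A'$ takes at most $|\Sigma|(nR)^{O(m)}$ values.*

*Proof.* Each $Ax$ takes at most $(nR)^{O(m)}$ values. Conditions 1) and 2) therefore prescribe the expectations of at most $|\Sigma|(nR)^{O(m)}$ functions of the matrix. Apply Carathéodory's theorem. □

Take $\Sigma$ to be the $k$-sparse signals of norm at most $R$, with $k\le m$, and take $\mathcal G$ to be the recovery event. The key can then be stored in $O(m\log nR)$ bits. This is the order of the ciphertext length, whereas the matrix has $mn$ entries.

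### C. Implementation Issues

The results concern what is possible in principle. The exponent in Proposition 2 is large, and we have not optimized it. The proofs use tables of exponential size, and Proposition 5 needs a public table of matrices. For $t\geq2$, one step of the proof is a finite-dimensional existence argument, and we give no bound on $s$ or on the word length.

## VI. Conclusions and Future Work

Perfect secrecy of linear measurements does not require infinite precision or an infinite key. For bounded integer signals, a nearly Gaussian finite-key matrix reveals only the Gram matrix and the row lattice, for any number of uses. For finite sets of real signals, the two invariants in (2) decide whether finite-key perfect secrecy is possible.

Three questions remain open: a word length bound for $t\geq2$, the best constant in the word length for $t=1$, and a polynomial-time construction with the key length of Proposition 5.

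## Appendix

### 1) A Poisson Summation Lemma

**Lemma 1.** *Let $L\subset\mathbb Z^n$ be primitive and let $v\in L^*$.*

*(a) For $s\geq1$, uniformly in $v$ and with constants depending on $L$,*
$$\sum_{a:\,\Pi_La=v}e^{-\pi|a-v|^2/s^2}=\frac{s^{\,n-\operatorname{rk}L}}{\det L}\big(1+O(e^{-cs^2})\big).$$

*(b) Let $F$ be a radial Schwartz function whose Fourier transform is supported in $|\xi|<1/\det L$. Then $\sum_{a:\,\Pi_La=v}F(a)$ depends only on $\operatorname{rk}L$, $\det L$ and $|v|$.*

*Proof.* The summation is over a translate of $L^\perp\cap\mathbb Z^n$. This lattice has covolume $\det L$, and its dual is the projection of $\mathbb Z^n$ onto $L^\perp$. A nonzero projection of $a\in\mathbb Z^n$ has length $\det(L+\mathbb Za)/\det L\geq1/\det L$. Poisson summation gives (a). In (b), only the zero frequency survives, so the sum equals $(\det L)^{-1}\int_{v+L^\perp}F$. □

### 2) The Correction Lemma

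We first fix a finite family $\mathcal F$ of primitive sublattices of $\mathbb Z^n$. It must contain $0$ and $\mathbb Z^n$, be closed under intersection, and contain every primitive sublattice isometric to one of its members.

Any finite family can be enlarged to such an $\mathcal F$, working downward in rank. At rank $i$, include all primitive isometric copies of the given rank-$i$ lattices and of the rank-$i$ intersections of two members of larger rank. Each lattice has only finitely many isometric copies in $\mathbb Z^n$.

The induction needs a relative version of the problem, in which part of the projection of $a$ is already fixed.

A *chart* $c$ consists of a chain $0=K_0\subsetneq\dots\subsetneq K_j$ in $\mathcal F$ and a point $u_c\in K_j^*$. We write $K_c=K_j$, and define the fiber
$$\mathcal A_c=\{a\in\mathbb Z^n:\Pi_{K_c}a=u_c\}.$$
Charts $c,c'$ are equivalent if an isometry $K_c\to K_{c'}$ carries the chain and the point of $c$ to those of $c'$. Every equivalence class $\mathcal C$ is finite.

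A *weighting* $\nu$ of $\mathcal C$ assigns to each $c\in\mathcal C$ a finitely supported signed measure $\nu^c$ on $\mathcal A_c$. Its *mass* $|\nu|$ is the sum of the absolute values of all its weights. Its *radius* is the largest $|a-u_c|$ on its support.

An *observation* is a triple $o=(c,L,v)$, with $c\in\mathcal C$, $K_c\subset L\in\mathcal F$, $v\in L^*$ and $\Pi_{K_c}v=u_c$. Its *height* is $|v-u_c|$, and its value under $\nu$ is
$$\nu(o)=\nu^c\{a:\Pi_La=v\}.$$
Observations $(c,L,v)$ and $(c',L',v')$ are equivalent if an isometry $L\to L'$ carries $c$ to $c'$ and $v$ to $v'$. Equivalent observations have the same height.

The *error* of $\nu$ is the function
$$\partial\nu(o,o')=\nu(o)-\nu(o')$$
on pairs of equivalent observations. Let $\mathcal E(\mathcal C)$ be the vector space of all errors, with the maximum norm. An error has *height at most $h$* if it vanishes on all pairs of larger height.

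Finally, let $\gamma_s$ be the weighting given by $\gamma_s^c(a)=\exp(-\pi|a-u_c|^2/s^2)$ for $|a-u_c|\le s^2$, and by zero otherwise.

**Lemma 2.** *There is a constant $C$, depending only on $\mathcal F$, such that the following holds for every class $\mathcal C$.*

*(a) If $r\geq1$ and $\Delta\in\mathcal E(\mathcal C)$ has height at most $r$, then $\Delta=-\partial\mu$ for a nonnegative weighting $\mu$ of radius at most $Cr$ and mass at most $\exp(C\sqrt r)\|\Delta\|$.*

*(b) For all $s\geq C$, there is a nonnegative weighting $\rho$ with $\partial\rho=0$ and $|\rho-\gamma_s|\le\exp(-s^2/C)$.*

*Proof.* It suffices to find a constant for each class separately. To see this, subtract $u_c$ from the points and observations of each chart. The set $\mathcal A_c-u_c$ depends only on $K_c$ and the class of $u_c$ in the finite group $K_c^*/K_c$. The number of charts in a class is bounded, and the identifications come from a finite set of isometries. Hence only finitely many different problems occur.

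We use downward induction on $\operatorname{rk}K_c$. Let $C_1\geq1$ be a constant for which (a) holds for all classes of larger rank. If the rank is $n$, all heights are zero and only Step 3 is needed.

*Step 1: geometry of a thin shell.* Since $\mathcal F$ is finite, there is $\kappa\in(0,1]$ such that
$$|\Pi_Lz|^2\le(1-\kappa)|z|^2+\kappa|\Pi_{K\cap L}z|^2\qquad(K,L\in\mathcal F,\ z\in\mathbb RK). \tag{3}$$
Set $\eta_0=1$ and $\eta_{i+1}=(\kappa\eta_i/(6C_1))^2$. Put $h_0=\eta_n^{-1/2}$, and fix $h\geq h_0$.

A *refinement* $c_1$ of $c$ is obtained by appending a member $K\supsetneq K_c$ to the chain and choosing $u_{c_1}\in K^*$ with $\Pi_{K_c}u_{c_1}=u_c$. Write $z=u_{c_1}-u_c$ and $i=\operatorname{rk}K$. We call $c_1$ *good* if
$$(1-\eta_i)h^2<|z|^2\le h^2$$
and
$$|\Pi_{K'}z|^2\le(1-\eta_{\operatorname{rk}K'})h^2\quad\text{for all }K'\in\mathcal F\text{ with }K_c\subset K'\subsetneq K.$$
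Goodness is invariant under equivalence. There are $O(h^n)$ good refinements.

Let $c_1$ be good, and let $L\in\mathcal F$ contain $K_c$ but not $K$. Put $i'=\operatorname{rk}(K\cap L)$, so that $i'<i$. By (3), $|\Pi_Lz|^2\le(1-\kappa\eta_{i'})h^2$. Consequently, every vector $w$ with $|w|\le C_1\sqrt{\eta_i}\,h$ satisfies
$$|\Pi_L(z+w)|^2\le\big(1-\kappa\eta_{i'}+3C_1\sqrt{\eta_i}\big)h^2\le(1-\eta_{i'+1})h^2. \tag{4}$$

We say that an observation $(c,L,v)$ *lies over* $c_1$ if $K\subset L$ and $\Pi_Kv=u_{c_1}$. We claim that every observation with
$$(1-\eta_n)h^2<|v-u_c|^2\le h^2 \tag{5}$$
lies over exactly one good refinement.

For existence, take a minimal member $K$ with $K_c\subset K\subset L$ and $|\Pi_K(v-u_c)|^2>(1-\eta_{\operatorname{rk}K})h^2$. The lattice $L$ satisfies this inequality and $K_c$ does not. The refinement given by $K$ and $\Pi_Kv$ is good.

For uniqueness, suppose that two good refinements use different lattices $K$ and $K'$. The definition of goodness excludes the case in which one contains the other. Otherwise, write $v-u_c=z+w$, where $z$ belongs to the first refinement. Then $|w|^2<\eta_ih^2$. Apply (4) with $K'$ in place of $L$. Since $\operatorname{rk}(K\cap K')+1\le\operatorname{rk}K'$, we obtain $|\Pi_{K'}(v-u_c)|^2\le(1-\eta_{\operatorname{rk}K'})h^2$. This contradicts the goodness of the second refinement.

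*Step 2: moving the error inward.* Let $\Delta=\partial\nu$ have height at most $h$. Consider a class $\mathcal C_1$ of good refinements, of rank $i$. For $c_1\in\mathcal C_1$ refining $c$, restrict $\nu^c$ to $\mathcal A_{c_1}$. The resulting weighting of $\mathcal C_1$ has error
$$\Delta_1\big((c_1,L,v),(c_1',L',v')\big)=\Delta\big((c,L,v),(c',L',v')\big).$$
Thus $\|\Delta_1\|\le\|\Delta\|$. Since $|v-u_c|^2=|z|^2+|v-u_{c_1}|^2$, the error $\Delta_1$ has height at most $\sqrt{\eta_i}\,h$, and this number is at least one.

By induction, there is a nonnegative weighting $(\mu^{c_1})_{c_1\in\mathcal C_1}$ with error $-\Delta_1$. Its radius is at most $C_1\sqrt{\eta_i}\,h$, and its mass is at most $\exp(C_1\sqrt h)\|\Delta\|$. Do this for all classes of good refinements, and define
$$\mu^c=\sum_{c_1\text{ a good refinement of }c}\mu^{c_1}.$$
This weighting of $\mathcal C$ has radius at most $2h$ and mass at most $\exp(O(\sqrt h))\|\Delta\|$.

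Let $o=(c,L,v)$ and $o'$ be equivalent observations with squared height greater than $(1-\eta_n)h^2$. By (4), a refinement whose lattice is not contained in $L$ contributes nothing to $\mu(o)$. So only the good refinements over which $o$ lies can contribute. An isometry taking $o$ to $o'$ matches them bijectively with those of $o'$. Each matched pair contributes $-\Delta(o,o')$ to $\partial\mu(o,o')$.

If the height exceeds $h$, then $\Delta(o,o')=0$. Otherwise (5) holds and there is exactly one matched pair. In both cases $(\Delta+\partial\mu)(o,o')=0$. Hence $\Delta+\partial\mu$ has height at most $\sqrt{1-\eta_n}\,h$.

We repeat this step while the height bound is at least $h_0$. The bounds decrease geometrically, so their square roots have sum $O(\sqrt r)$. Therefore, for any $\Delta$ of height at most $r$, there is $\mu\geq0$ of radius at most $2r$ such that $\Delta'=\Delta+\partial\mu$ has height at most $h_0$ and
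$$|\mu|+\|\Delta'\|\le\exp(O(\sqrt r))\|\Delta\|. \tag{6}$$

*Step 3: absorbing the remaining error.* The errors of height at most $h_0$ form a finite-dimensional space $\mathcal E_0$. Choose a basis of $\mathcal E_0$ and a weighting that realizes each basis element. This defines a linear map $T$ with $\partial T\Delta'=\Delta'$ on $\mathcal E_0$. All its values are supported on one finite set $B$, which does not depend on $s$.

By Lemma 1(a), the untruncated Gaussian weighting gives the observation $(c,L,v)$ the value
$$e^{-\pi|v-u_c|^2/s^2}\,\frac{s^{\,n-\operatorname{rk}L}}{\det L}\big(1+O(e^{-cs^2})\big).$$
The main term is the same for equivalent observations. The mass removed by truncation is also exponentially small in $s^2$. Hence, for large $s$, the error $\partial\gamma_s$ has norm at most $e^{-c's^2}$ and height at most $s^2$.

Apply (6) to $\partial\gamma_s$ with $r=s^2$. The resulting $\mu$ and $\Delta'$ have size at most $\exp(O(s)-c's^2)$. Put
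$$\rho=\gamma_s+\mu-T\Delta'.$$
Then $\partial\rho=0$. As $s$ grows, $\gamma_s$ tends to one on $B$. So for large $s$ we have $\rho\geq1/2$ on $B$, and $\rho\geq0$ elsewhere. This proves (b).

For (a), fix one such $\rho$. Given $\Delta$, obtain $\mu$ and $\Delta'$ from (6). The weighting
$$\mu-T\Delta'+2|T\Delta'|\,\rho$$
is nonnegative, has error $-\Delta$, and satisfies the stated bounds. □

### 3) Proof of Proposition 1

Let $\mathcal F$ contain the primitive lattices $\mathbb Z^n\cap X\mathbb R^t$ for all the finitely many admissible $X$. Apply Lemma 2(b) to the chart whose chain is just $0$. We obtain a finitely supported nonnegative measure $\rho$ on $\mathbb Z^n$ such that every isometry $L\to L'$ between members of $\mathcal F$ carries the image of $\rho$ under $\Pi_L$ to its image under $\Pi_{L'}$.

Since $\mathbb Z^n\in\mathcal F$, the measure is invariant under signed permutations. For large $s$, it charges the coordinate vectors, and its normalization is within $\epsilon/3$ of the discrete Gaussian.

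On the support of $\rho$, these invariance conditions are linear equations with integer coefficients. We may therefore perturb the normalized weights, by at most $\epsilon/3$ in total, to positive rational numbers with a common denominator $q$. The point mass at zero satisfies the same equations. For large $b$, multiply all weights by $q\lfloor2^b/q\rfloor/2^b$ and put the missing mass at zero. The resulting law is generated by $b$ fair bits and has properties 1) and 2).

Suppose that (1) holds, with $X\neq0$. Let the rows of $W\in\mathbb Z^{j\times t}$ be a basis of the common row lattice. Then $X=X_0W$ and $X'=X_0'W$, where the rows of each of $X_0$ and $X_0'$ generate $\mathbb Z^j$. Their columns are therefore bases of primitive lattices $L,L'\in\mathcal F$.

Since $W$ has full row rank, (1) gives $X_0^TX_0=X_0'^TX_0'$. So $X_0w\mapsto X_0'w$ is an isometry $L\to L'$. It follows that $X_0^Ta$ and $X_0'^Ta$ have the same law, and so do $X^Ta$ and $X'^Ta$. The rows of $A$ are independent, so $AX$ and $AX'$ have the same law. The converse was shown after the statement of the proposition. □

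### 4) Proof of Proposition 2

In this proof, $P$ denotes a positive quantity that is at most $(nR)^{O(1)}$ and does not depend on $s$. It may change between occurrences. We take $s\geq3$.

Let $S$ contain one vector from each pair $\pm x$ of primitive vectors of norm at most $R$. Then $|S|\le e^P$. For a signed measure $\nu$, let $\nu_x$ be its image under $a\mapsto a^Tx$. The *error* of $\nu$ now consists of the differences $\nu_x(v)-\nu_{x'}(v)$ with $x,x'\in S$ and $|x|=|x'|$. Such a difference has height $|v|/|x|$.

Let $U$ be the set of nonzero integer vectors with at most two nonzero entries, each at most $R$ in absolute value. Define
$$\Lambda(z)=\prod_{\delta=1}^{2R^2}(1-z^\delta)^{|U|},\qquad D_0=\deg\Lambda,\qquad D=nD_0,$$
so that $D\le P$. We use the norm $\|\nu\|_D=\sum_a(1+|a|)^D|\nu(a)|$. Let $\gamma$ be $e^{-\pi|a|^2/s^2}$ restricted to the integer points with $|a|\le s^2$.

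*Step 1: an exact signed reference.* Put $\ell=D+2n$. Choose a smooth radial function $\chi$ that equals one for $|\xi|\le1/(4R)$, is supported in $|\xi|<1/R$, and has all derivatives of order at most $\ell$ bounded by $e^P$. For instance, convolve the indicator of the ball of radius $1/(2R)$ with $\ell$ smooth radial probability densities supported in radius $1/(4R\ell)$, each with first derivatives of $L^1$ norm at most $P$.

Let $F$ have Fourier transform $s^ne^{-\pi s^2|\xi|^2}\chi(\xi)$, and let $\tau$ be the restriction of $F$ to $\mathbb Z^n$. By Lemma 1(b), $\tau$ has zero error.

The Fourier transform of $e^{-\pi|a|^2/s^2}-F(a)$ vanishes for $|\xi|\le1/(4R)$. Its derivatives of order at most $\ell$ therefore have $L^1$ norm at most $s^Pe^{-s^2/(16R^2)}$. Integrating by parts $\ell$ times in the largest coordinate of $a$, summing over $a$, and adding the Gaussian tail, we get
$$\|\gamma-\tau\|_D\le s^Pe^{-s^2/(16R^2)}. \tag{7}$$
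In particular, the error of $\gamma$ is at most twice this quantity. Its height is at most $s^2$.

*Step 2: moving the error inward.* For $x\in S$ and $v\in\mathbb Z$, there is $a_{x,v}\in\mathbb Z^n$ with
$$a_{x,v}^Tx=v,\qquad\big|a_{x,v}-vx/|x|^2\big|\le nR.$$
Indeed, $x^\perp$ contains $n-1$ independent vectors $x_ie_j-x_je_i$ of length at most $R$.

Distinct members of $S$ make an angle whose squared sine is at least $R^{-4}$. Put $\theta=1-R^{-4}/4$ and $h_0=4nR^5$. If $h\geq h_0$ and $|v|/|x|\le h$, then for every other $x'\in S$,
$$|a_{x,v}^Tx'|/|x'|\le(1-R^{-4}/2)h+nR\le\theta h. \tag{8}$$

Suppose that the current measure $\nu$ has error of height at most $h$. For every $x$ and $v$ with $\theta h<|v|/|x|\le h$, add the mass
$$\max_{x'\in S:\,|x'|=|x|}\nu_{x'}(v)-\nu_x(v)$$
at the point $a_{x,v}$. By (8), the new error has height at most $\theta h$. The added mass and the new error are at most $e^Ps^2$ times the old error.

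Starting from $\gamma$, at most $P\log s$ such passes bring the height below $h_0$. Let $\mu\geq0$ be the total added measure. It is supported in $|a|\le s^2+nR$. The measure $\nu=\gamma+\mu-\tau$ has the same error as $\gamma+\mu$, and by (7),
$$\|\mu\|_D+\|\nu\|_D\le\exp\big(P\log^2s-s^2/(16R^2)\big). \tag{9}$$

*Step 3: realizing this error near the origin.* We identify measures with Laurent series in $z_1,\dots,z_n$. The image $\nu_x$ is obtained by substituting $z_i=z^{x_i}$.

All roots of $\Lambda$ lie on the unit circle. In Newton's interpolation formula at these roots, the $j$th divided difference of $z^v$ has modulus at most $\binom{|v|+j}{j}$. Hence the remainder of $z^v$ modulo $\Lambda$ has coefficient $\ell_1$ norm at most $(2|v|+2D_0)^{D_0}$, for every $v\in\mathbb Z$.

Reduce each monomial of $\nu$ modulo $\Lambda(z_1),\dots,\Lambda(z_n)$. The resulting series converges absolutely. It defines a measure $\nu'$ on $\{0,\dots,D_0-1\}^n$ with $\|\nu'\|_1\le e^P\|\nu\|_D$. Since $\Lambda(z)$ divides $\Lambda(z^j)$ for every integer $j$, the series $\nu_x$ and $\nu'_x$ have the same remainder modulo $\Lambda$.

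Choose a representative $x_0\in S$ of each norm. For $x$ of that norm, put
$$d_x=(\nu_x-\nu_{x_0})-(\nu'_x-\nu'_{x_0}).$$
This is a Laurent polynomial with exponents at most $P$ in absolute value, and it is divisible by $\Lambda$.

Next, define the switching component
$$G_x=\prod_{u\in U:\,u^Tx\ne0}(1-z_1^{u_1}\cdots z_n^{u_n}).$$
For any other $x'\in S$, some vector $u=x'_je_i-x'_ie_j$ is orthogonal to $x'$ but not to $x$. So the image of $G_x$ in direction $x'$ is zero. Its image $(G_x)_x$ in direction $x$ divides $\Lambda$, because $|u^Tx|\le2R^2$.

Let $q_x=d_x/(G_x)_x$, whose exponents are again at most $P$ in absolute value. An exact division by $1-z^\delta$ increases the $\ell_1$ norm by at most the length of the polynomial. Hence $\|q_x\|_1\le e^P\|\nu\|_D$.

Let $\tilde q_x$ be obtained from $q_x$ by replacing $z$ with the monomial of exponent $a_{x,1}$, and set
$$\nu''=\nu'+\sum_{x\in S}G_x\tilde q_x.$$
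Then $\nu''_x=\nu'_x+d_x$, so $\nu''$ has the same error as $\nu$. It is supported in $|a|\le P$, and $\|\nu''\|_1\le e^P\|\nu\|_D$.

*Step 4: conclusion.* The measure $\rho=\gamma+\mu-\nu''$ has zero error. Take $s=(nR)^C$, with $C$ a sufficiently large absolute constant. Then $\gamma\geq1/2$ on the support of $\nu''$, while (9) gives $\|\mu\|_1+\|\nu''\|_1\le2^{-nR}/100$. So $\rho$ is nonnegative, and it is supported in $|a|\le s^2+nR$.

Average $\rho$ over $a\mapsto-a$, which extends the equalities to all primitive vectors of norm at most $R$. Then average over all signed permutations. Normalize, and pass to dyadic weights as in the proof of Proposition 1. A general signal is its gcd times a primitive vector, so property 3) follows. □

### 5) Proof of Proposition 3

For 1), suppose that the entries are independent. The signals $\pm e_i$ show that they are symmetric and identically distributed. The primitive vectors $(2,1,0,\dots)$ and $(1,1,1,1,1,0,\dots)$ have the same norm. The essential suprema of their measurements are $3H$ and $5H$, which forces $H=0$.

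For 2), suppose that $R\geq14(H+1)$. Let $r$ be the multiple of $5$ with $6H<r\le6H+5$. On the first two coordinates, consider the pairs of signals
$$(r,1),\ (r,-1)\qquad\text{and}\qquad(2r+1,r-2),\ (2r-1,r+2).$$
All four are primitive and have norm at most $R$. The norms agree within each pair.

The measurements in each pair have the form $rp\pm q$. Here $(p,q)=(a_1,a_2)$ for the first pair, and $(p,q)=(2a_1+a_2,\,a_1-2a_2)$ for the second. Since $|q|<r/2$, the integer $rp+q$ determines $(p,q)$.

So the law of $(a_1,a_2)$ is invariant under the reflections in the lines spanned by $(1,0)$ and $(2,1)$. Their product is a rotation with cosine $3/5$, which has infinite order. A finitely supported law invariant under it is concentrated at zero. The same holds for every pair of coordinates, a contradiction. □

### 6) Proof of Corollary 2

Suppose that an isometry $\iota$ maps $S$ into an orbit of a finite orthogonal group $G$. Extend $\iota$ to an affine map. The functions $|G|^{-1/2}\langle g\,\iota(x),e_i\rangle$, indexed by $g$ and $i$, satisfy 1). The multiset of their values does not depend on $x\in S$, so they satisfy 2).

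Conversely, let $g_1,\dots,g_d$ generate the additive group spanned by all the values $f_j(x)$, $x\in S$. Put
$$\tilde x=(f_1(x),\dots,f_N(x),g_1,\dots,g_d).$$
These vectors satisfy condition 2) of Proposition 4, with the $a_j$ equal to the coordinate vectors. Hence there are $b_1,\dots,b_M$, with $\sum_ib_ib_i^T=\lambda I$ and $\lambda>0$, such that the multiset $\{b_i^T\tilde x\}$ does not depend on $x$.

By 1), the map $x\mapsto\lambda^{-1/2}(b_i^T\tilde x)_{i\le M}$ is an isometry on $S$. Its images are rearrangements of one vector, so they lie in one orbit of the symmetric group.

Now let $S$ be spherical, with coordinates in a totally real field $\mathbb K$. A center of $S$ solves a linear system over $\mathbb K$, so we may translate it to the origin.

The trace form of $\mathbb K$ is rational and positive definite, and so is its inverse. Every positive semidefinite rational matrix is a sum of matrices $ww^T$ with rational $w$, by diagonalization and the four-square theorem. Applying this to the inverse trace form gives $\omega_1,\dots,\omega_p\in\mathbb K$ with
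$$\sum_k\sigma(\omega_k)\sigma'(\omega_k)=\delta_{\sigma\sigma'}$$
for all embeddings $\sigma,\sigma'$ of $\mathbb K$.

Take the functions $\om\!$$ega_kx_j$, that is, each coordinate multiplied by each of these numbers. Condition 1) holds because $\sum_k\omega_k^2=1$. Under $\sigma\otimes\sigma'$, the tensor in 2) becomes $\delta_{\sigma\sigma'}\sigma(|x|^2)$, which is constant on $S$. These images determine the tensor, so 2) holds.

Finally, if the squared distances are rational, the Gram matrix of the differences $x-x_1$ is rational. The same decomposition gives a congruent copy of $S$ with rational coordinates, and the case $\mathbb K=\mathbb Q$ applies. □

## References

[1] T. Bianchi, V. Bioglio, and E. Magli, "Analysis of one-time random projections for privacy preserving compressed sensing," *IEEE Trans. Inf. Forensics Security*, vol. 11, no. 2, pp. 313–327, 2016.

[2] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, vol. 28, pp. 656–715, 1949.

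[3] M. Testa, T. Bianchi, and E. Magli, "Secrecy analysis of finite-precision compressive cryptosystems," *IEEE Trans. Inf. Forensics Security*, vol. 15, pp. 1–13, 2020.

[4] S. Mendelson, A. Pajor, and N. Tomczak-Jaegermann, "Uniform uncertainty principle for Bernoulli and subgaussian ensembles," *Constr. Approx.*, vol. 28, 2008.

[5] E. J. Candès, "The restricted isometry property and its implications for compressed sensing," *C. R. Math.*, vol. 346, 2008.

[6] Y. Rachlin and D. Baron, "The secrecy of compressed sensing measurements," in *Proc. 46th Allerton Conf.*, 2008, pp. 813–817.

[7] V. Cambareri, M. Mangia, F. Pareschi, R. Rovatti, and G. Setti, "Low-complexity multiclass encryption by compressed sensing," *IEEE Trans. Signal Process.*, vol. 63, no. 9, pp. 2183–2195, 2015.

[8] N. Y. Yu, "Indistinguishability and energy sensitivity of asymptotically Gaussian compressed encryption," arXiv:1709.05744, 2017.

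[9] D. Micciancio and O. Regev, "Worst-case to average-case reductions based on Gaussian measures," *SIAM J. Comput.*, vol. 37, 2007.

[10] S. Vatedka, N. Kashyap, and A. Thangaraj, "Secure compute-and-forward in a bidirectional relay," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[11] L. Hajdu and R. Tijdeman, "Algebraic aspects of discrete tomography," *J. Reine Angew. Math.*, vol. 534, 2001.

[12] Z. Du, S. Cheng, and X. Ma, "Low-depth random unitaries without ancillae," arXiv:2609.06528, 2026.

[13] I. Leader, P. A. Russell, and M. Walters, "Transitive sets in Euclidean Ramsey theory," *J. Combin. Theory Ser. A*, vol. 119, 2012.

[14] I. Leader, P. A. Russell, and M. Walters, "Transitive sets and cyclic quadrilaterals," *J. Comb.*, vol. 2, 2011.

[15] P. Frankl and V. Rödl, "A partition property of simplices in Euclidean space," *J. Amer. Math. Soc.*, vol. 3, 1990.

[16] OpenAI, "A classification of finite Euclidean Ramsey configurations," preprint, 2026 (quoted from memory).
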